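\documentclass[preprint]{elsarticle}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\OA}{\mathcal{O}}
\newcommand{\SA}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Convergence for Q-Learning in Non-Markovian Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Chandak, Shah, Borkar and Dodhia asserts that Q-learning on a finite agent state converges almost surely in any stationary ergodic environment with a continuous kernel. We replace its ODE-based proof by a one-step scalar inequality. The statement needs a correction: read literally, it fails for the stepsizes $(n+1)^{-2/3}$. We prove it for all Robbins--Monro stepsizes when the model determines the law of the process, and for all non-increasing ones when the stationary law is unique, which is the setting that the original argument requires. With no added hypothesis on the environment, we show that it holds for non-increasing stepsizes $a(n)$ exactly when $na(n)$ is bounded.
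\end{abstract}

\end{frontmatter}

\section{Introduction}

In the framework of Dong, Van Roy and Zhou \cite{Dong}, an agent receives observations $\{O_n\}$, applies controls $\{U_n\}$, and summarizes its past by an agent state
\begin{equation}
S_{n+1}=f(S_n,U_n,O_{n+1}). \label{state}
\end{equation}
Neither the observations nor the agent states need be Markov. Chandak, Shah, Borkar and Dodhia \cite{CSBD} ask what happens if Q-learning \cite{Watkins} is run on $\{S_n\}$ all the same. Their main convergence result \cite[Theorem 1]{CSBD} says that, in a stationary ergodic environment and with Robbins--Monro stepsizes, the iterates converge a.s.\ to the Q-values of the Markov decision process that has the same one-step statistics.

The proof in \cite{CSBD} treats the infinite history as Markov noise. It then calls on the averaging theory for such noise, the description of limit sets by chain transitivity, and the stability theory of the asynchronous ODE \cite[Chapters 8, 2, 12]{BorkarBook}. This averaging theory (see also \cite{Borkar06}) uses eventually non-increasing stepsizes. It leads in general to a differential inclusion, which reduces to an ODE when the noise has only one invariant probability. Neither condition is listed among the hypotheses of \cite[Theorem 1]{CSBD}, and uniqueness does not follow from ergodicity.

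This note does two things.
\begin{enumerate}
\item It proves convergence directly (Theorem \ref{thm:main}). The proof covers the setting just described. It also covers arbitrary Robbins--Monro stepsizes if the model determines the law of the process, and arbitrary ergodic environments if the stepsizes are non-increasing and $O(1/n)$.
\item It shows that the literal statement is false (Proposition \ref{prop:counter}), so that some such qualification is unavoidable. Every non-increasing Robbins--Monro sequence that is not $O(1/n)$ fails in some environment satisfying all the assumptions of \cite{CSBD}.
\end{enumerate}

The closest earlier argument, and the simplest we know of, is that of Kara and Y\"uksel \cite{KY}, in a line of work going back to \cite{Singh}. They split the error into three auxiliary recursions and finish with an iterated comparison. Their stepsizes are reciprocals of visit counts, which turns one of the recursions into an empirical mean, so their theorem does not cover the algorithm of \cite{CSBD}. Other treatments use the ODE method \cite{KushnerYin,LCZ}, or a Poisson equation under mixing assumptions \cite{Kara}. See also \cite{Borkar26} for non-ergodic noise and \cite{Chandak26} for an elementary finite-time analysis under martingale noise. Our proof has no ODE, no Poisson equation and no auxiliary iteration. Its probabilistic tools are the convergence of $L^2$-bounded martingales, weak compactness of the probability measures on a compact metric space, and Birkhoff's ergodic theorem.

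The ingredients have precedents. Evaluating the noise at the fixed point is taken from \cite{KY}, and shrinking an eventual error bound by the discount factor is as in \cite{Tsitsiklis}. Inequalities of the form (\ref{key}) are due to Dvoretzky \cite{Dvoretzky} and Derman and Sacks \cite{DS}; see also \cite{KH}. Absorbing noise into a small correction of the iterate is the perturbation method of \cite{KushnerYin}. Case (B) of Lemma \ref{lem:drift} is a weighted form of Breiman's proof of the strong law for Markov chains \cite{Breiman}, and it is known that a strong law suffices for stepsizes $1/n$ \cite{KushnerYin,LCZ}. What we add is the one-sided formulation in Lemma \ref{lem:drift}, which disposes of the dependent noise and the asynchronous updates in a single step.

Section 2 contains the model and the whole convergence proof. Section 3 gives the counterexample, and Section 4 notes what is left open.

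\section{Convergence of Q-learning}

\subsection{The model and the algorithm}

The agent state, control and observation take values in finite sets $\SA,\U,\OA$, and (\ref{state}) holds for all $n\in\mathbb{Z}$. Write $O^n=(O_n,O_{n-1},\ldots)$, and likewise for other processes. Given the past, $U_n$ has law $\phi(\cdot\mid S_n)$, and then $O_{n+1}$ has law $p(\cdot\mid O^n,U^n)$, where $p$ is continuous in the product topology. Put
$$Z_n:=(S_n,U_n),\qquad X_n:=(S_n,U_n,O_{n+1})\in\X:=\SA\times\U\times\OA.$$
As in \cite[Section 2.1]{CSBD}, $\{X_n\}$ is stationary ergodic and $\tilde\pi(z):=P(Z_0=z)>0$ for every $z\in\SA\times\U$.

The history $Y_n:=X^n$ lies in the compact metrizable space $\Y:=\X^\infty$. The maps $f,\phi,p$ combine into one kernel $\kappa$, continuous on $\Y$: for $x=(s,u,o)$,
\begin{equation}
P(X_n=x\mid Y_{n-1})=\kappa(x\mid Y_{n-1}):=I\{s=f(X_{n-1})\}\,\phi(u\mid s)\,p\big(o\mid O^n,(u,U^{n-1})\big). \label{kernel}
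\end{equation}
Hence $\{Y_n\}$ is a Markov chain whose transition operator $\K F(y):=\sum_x\kappa(x\mid y)F(x,y)$ maps $C(\Y)$ into itself. The law $\pi$ of $Y_0$ is invariant for $\K$.

Fix a reward $r:\X\to[0,1]$, a discount factor $\gamma\in[0,1)$, and deterministic stepsizes satisfying the Robbins--Monro conditions
\begin{equation}
a(n)\geq0,\qquad \sum_na(n)=\infty,\qquad\sum_na(n)^2<\infty. \label{RM}
\end{equation}
Starting from any $Q_0$, the algorithm is
\begin{equation}
Q_{n+1}(z)=Q_n(z)+a(n)I\{Z_n=z\}\Big[r(X_n)+\gamma\max_bQ_n(S_{n+1},b)-Q_n(z)\Big]. \label{Qlearn}
\end{equation}
Let $\bar r(z):=E[r(X_0)\mid Z_0=z]$ and $q(s'\mid z):=P(S_1=s'\mid Z_0=z)$. The right side of
\begin{equation}
Q(z)=\bar r(z)+\gamma\sum_{s'}q(s'\mid z)\max_bQ(s',b) \label{limit}
\end{equation}
is a $\gamma$-contraction in the maximum norm $\|\cdot\|$, so (\ref{limit}) has a unique solution $Q^*$.

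\subsection{Asymptotic analysis}

\begin{theorem}\label{thm:main}
The iterates (\ref{Qlearn}) converge a.s.\ to $Q^*$ under any one of the following conditions.
\begin{itemize}
\item[(A)] The model determines the process: only one law on $\X^{\mathbb{Z}}$ satisfies (\ref{kernel}) for all $n$.
\item[(B)] The only invariant probability of $\K$ is $\pi$, and $a(n)$ is eventually non-increasing.
\item[(C)] The sequence $a(n)$ is eventually non-increasing and $\sup_nna(n)<\infty$.
\end{itemize}
\end{theorem}

These conditions enter only through the next lemma, which makes no mention of the iterates. It says that a function with negative mean produces a negative drift at every step, up to a small telescoping term. We prove it in Section \ref{sec:avg}.

\begin{lemma}\label{lem:drift}
Assume (A), (B) or (C). Let $h:\X\to\R$ satisfy $E[h(X_0)]<0$, and let $\varepsilon>0$. Then there are $\delta>0$ and random variables $R_n$ such that a.s., for all large $n$,
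\begin{equation}
|R_n|\leq\varepsilon\qquad\text{and}\qquad a(n)h(X_n)\leq-\delta a(n)+R_n-R_{n+1}. \label{drift}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Once $a(n)\leq1$, the update is a convex combination and $\|Q_{n+1}\|\leq\max\{\|Q_n\|,(1-\gamma)^{-1}\}$. So $L:=\limsup_n\|Q_n-Q^*\|$ is finite and $Q_{n+1}-Q_n\to0$.

Fix $z$, a sign $\sigma=\pm1$ and a rational $\varepsilon>0$. For $x=(s,u,o)$ define
$$D(x):=r(x)+\gamma\max_bQ^*(f(x),b)-Q^*(s,u),\qquad h(x):=I\{(s,u)=z\}\big(\sigma D(x)-\varepsilon\big).$$
By (\ref{limit}), $E[h(X_0)]=-\varepsilon\tilde\pi(z)<0$. Take $\delta$ and $R_n$ from Lemma \ref{lem:drift}, and set
$$e_n:=\sigma\big(Q_n(z)-Q^*(z)\big),\qquad v_n:=e_n+R_n.$$
For large $n$ we have $\gamma|\max_bQ_n(S_{n+1},b)-\max_bQ^*(S_{n+1},b)|\leq\gamma L+\varepsilon$, so (\ref{Qlearn}) gives
$$e_{n+1}-e_n\leq a(n)I\{Z_n=z\}\big(\sigma D(X_n)+\gamma L+\varepsilon-e_n\big).$$
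If $e_n\geq\gamma L+2\varepsilon$, the right side is at most $a(n)h(X_n)$, and (\ref{drift}) yields $v_{n+1}\leq v_n-\delta a(n)$. If $e_n<\gamma L+2\varepsilon$, then $e_{n+1}\leq\gamma L+3\varepsilon$, since the increments tend to zero. Thus a.s., for all $n$ from some $N$ on,
\begin{equation}
v_{n+1}\leq\max\{v_n-\delta a(n),\ \gamma L+4\varepsilon\}. \label{key}
\end{equation}
By induction, $v_n\leq\max\{v_N-\delta\sum_{k=N}^{n-1}a(k),\ \gamma L+4\varepsilon\}$. The sum diverges, so $\limsup_ne_n\leq\gamma L+5\varepsilon$. Maximizing over $z,\sigma$ and letting $\varepsilon\downarrow0$ gives $L\leq\gamma L$. Hence $L=0$ a.s.
\end{proof}

\subsection{The averaging step}\label{sec:avg}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
Let $m:=-E[h(X_0)]>0$, and view $h$ as a continuous function on $\Y$ through the leading coordinate.

In cases (A) and (B), take $\delta:=m/2$, and write $V_n\sim W_n$ if $\sum_na(n)(V_n-W_n)$ converges a.s. It is enough to find $H_n\leq-\delta$ with $h(X_n)\sim H_n$, for then the tails $R_n:=\sum_{k\geq n}a(k)(h(X_k)-H_k)$ satisfy (\ref{drift}). For each $j\geq1$,
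\begin{equation}
h(X_n)\sim E[h(X_n)\mid Y_{n-j}]=\K^jh(Y_{n-j}). \label{lag}
\end{equation}
Indeed, along each residue class of $n$ modulo $j$ the differences are bounded martingale differences, and $\sum_na(n)^2<\infty$.

\medskip\noindent\emph{Case (A).} Let $y_j$ maximize $\K^jh$. Let $\nu_j$ be the law on $\X^{\mathbb{Z}}$ under which $Y_{-j}=y_j$ and (\ref{kernel}) holds for $n>-j$. Condition (\ref{kernel}) at time $n$ is equivalent to $E[F(Y_n)]=E[\K F(Y_{n-1})]$ for all $F\in C(\Y)$, so it passes to weak limits. By (A) and compactness, $\nu_j$ converges to the law of $\{X_n\}$. Therefore $\max\K^jh=E_{\nu_j}[h(X_0)]\to-m$. Take $H_n:=\K^jh(Y_{n-j})$ with $j$ fixed and large.

\medskip\noindent\emph{Case (B).} The partial sums of $\K^jh(Y_{n-j})-\K^jh(Y_n)$ telescope and are bounded, so Dirichlet's test and (\ref{lag}) give $h(X_n)\sim\K^jh(Y_n)$. Hence $h(X_n)\sim h_k(Y_n)$, where $h_k:=k^{-1}\sum_{j=1}^k\K^jh$. Let $y_k$ maximize $h_k$, and define probability measures by $\lambda_k(F):=k^{-1}\sum_{j=1}^k\K^jF(y_k)$. Since $|\lambda_k(\K F-F)|\leq2\|F\|/k$, every weak limit point of $\{\lambda_k\}$ is invariant and so equals $\pi$. Therefore $\max h_k=\lambda_k(h)\to-m$. Take $H_n:=h_k(Y_n)$ with $k$ fixed and large.

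\medskip\noindent\emph{Case (C).} Choose $\delta\in(0,m)$ with $(m-\delta)\sup_nna(n)<\varepsilon$. Put $T_n:=-\sum_{k=0}^{n-1}(h(X_k)+\delta)$ and $R_n:=a(n)T_n$. By the ergodic theorem, $T_n/n\to m-\delta>0$ a.s. So for large $n$ we have $T_n\geq0$, $0\leq R_n\leq\varepsilon$, and
\[
a(n)\big(h(X_n)+\delta\big)=a(n)T_n-a(n)T_{n+1}\leq R_n-R_{n+1}. \qedhere
\]
\end{proof}

We add some remarks on the scope of the argument.

\begin{remark}
In \cite{CSBD} the process is described as the limit obtained by fixing the past before time $n$ and letting $n\to-\infty$. Condition (A) says that this limit exists and does not depend on the pasts chosen. It is the usual notion of uniqueness for chains with infinite memory \cite{Berbee}. It holds, for instance, if $p$ depends on a finite window and the resulting finite chain has a single recurrent class, which is aperiodic. Finite partially observed models with the latter property are covered by adjoining the hidden state to $X_n$, since Lemma \ref{lem:drift} does not use the particular form of $\kappa$.
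\end{remark}

\begin{remark}
We put the agent states into the history to make $\kappa$ continuous. If $S_n$ is a continuous function of $(O^n,U^{n-1})$, the proof applies unchanged with $Y_n=(O^{n+1},U^n)$, and (B) may be read as a condition on the observation-control history used in \cite{CSBD}.
\end{remark}

\begin{remark}
A stationary start is not needed, provided $\tilde\pi,\bar r,q$ refer to the stationary law. Cases (A) and (B) work from every initial history, with the series in (\ref{lag}) started at $n=j$. Case (C) needs only that the empirical frequencies of $\{X_n\}$ converge to the stationary ones. As that case is pathwise and treats one $z$ at a time, it also allows the stepsizes $a_z(n)=(1+\#\{0\leq k\leq n:Z_k=z\})^{-1}$, which are non-increasing with $na_z(n)\to1/\tilde\pi(z)$. This recovers the theorem of \cite{KY} for the present model.
\end{remark}

\section{The limits of ergodicity}

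We now show that the assumptions of Section 2.1 alone do not give convergence. In \cite[Remark 1]{CSBD}, ergodicity is taken to include triviality of the tail $\sigma$-field at $-\infty$, so we arrange this as well. The example is a renewal process, of the kind used by Hofbauer \cite{Hofbauer} to exhibit non-unique equilibrium states. The underlying phenomenon, that moving averages of an ergodic process need not converge, is classical \cite{AdJ}.

\begin{proposition}\label{prop:counter}
Let $a(n)$ satisfy (\ref{RM}), be eventually non-increasing, and have $\sup_nna(n)=\infty$. Then there is a model as in Section 2.1, with $|\SA|=|\U|=1$, $\OA=\{0,1\}$ and trivial tail $\sigma$-field at $-\infty$, for which $P(Q_n\to Q^*)=0$.
\end{proposition}

\begin{proof}
Choose $n_1<n_2<\cdots$ such that $\ell_j:=\lceil1/a(n_j)\rceil\geq2$ and $n_j\geq4^j\ell_j$. Note that $\ell_j\to\infty$. Let $\tau\geq1$ be an integer random variable with
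\begin{equation}
P(\tau>t)=c\sum_{j\geq1}\frac{2^{-j}}{\ell_j}\Big(1-\frac1{\ell_j}\Big)^t,\qquad t=0,1,\ldots, \label{gap}
\end{equation}
where $c$ makes the right side equal to $1$ at $t=0$. Summing over $t$ gives $E[\tau]=c<\infty$. The hazard rate $\rho(t):=P(\tau=t+1\mid\tau>t)\in(0,1)$ is an average of the numbers $1/\ell_j$, with weights proportional to the terms of (\ref{gap}). The weight of each fixed $j$ tends to zero as $t\to\infty$, by comparison with any $i$ for which $\ell_i>\ell_j$. Hence $\rho(t)\to0$.

Consider the Markov chain on $\{0,1,\ldots\}$ that moves from $t$ to $0$ with probability $\rho(t)$ and to $t+1$ otherwise. It is irreducible and aperiodic, and its return time to $0$ has the law of $\tau$, so it is positive recurrent. Let $\{A_n\}_{n\in\mathbb{Z}}$ be its stationary version, which is ergodic, and put $O_n:=I\{A_n=0\}$. Then $A_n$ is the number of zeros observed since the last $1$, and $p(1\mid O^n)=\rho(A_n)$. With the value $0$ at the all-zero history, this kernel is continuous because $\rho(t)\to0$. If an event $B$ depends on finitely many $A_k$, the convergence theorem for Markov chains gives $P(B\mid O^{-n})\to P(B)$ in $L^1$. A tail event is thus independent of every such $B$, and so is trivial.

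Take $r(X_n):=O_{n+1}$. Then
$$Q_{n+1}=\big(1-(1-\gamma)a(n)\big)Q_n+a(n)O_{n+1},\qquad Q^*=\frac{1}{c(1-\gamma)}>0.$$
The gaps between successive $1$'s after time $0$ are independent copies of $\tau$. Let $k_j:=\lfloor n_j/(2c)\rfloor$. By the strong law, a.s.\ the first $k_j$ gaps end by time $n_j$ for all large $j$. By (\ref{gap}), $P(\tau>\ell_j)\geq c2^{-j}/(4\ell_j)$. For large $j$ we have $k_j\geq n_j/(4c)$, so the probability that none of these gaps exceeds $\ell_j$ is at most
$$\exp\Big(-\frac{k_jc2^{-j}}{4\ell_j}\Big)\leq\exp(-2^j/16).$$
By the Borel--Cantelli lemma, a.s.\ for all large $j$ there is $m_j\geq0$ with $m_j+\ell_j\leq n_j$ and $O_{m_j+1}=\cdots=O_{m_j+\ell_j}=0$. Since every gap is finite and $\ell_j\to\infty$, we have $m_j\to\infty$. For large $j$, monotonicity gives $1/\ell_j\leq a(n)\leq1$ for $m_j\leq n\leq n_j$. Therefore
$$|Q_{m_j+\ell_j}|\leq e^{-(1-\gamma)}|Q_{m_j}|$$
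for all large $j$, which rules out convergence to a non-zero limit.
\end{proof}

In this example, the point mass at the all-zero history is a second invariant probability of $\K$. The process stays near that history long enough for the iterates to follow the wrong ODE. Together with case (C) of Theorem \ref{thm:main}, this shows that \emph{for eventually non-increasing stepsizes, the literal statement of \cite[Theorem 1]{CSBD} holds if and only if $na(n)$ is bounded}. Having only one action, the example also applies to the soft Q-learning version stated in \cite[Theorem 1]{VBB}.

\begin{remark}\label{rem:periodic}
Monotonicity cannot be dropped from (B) or (C). Keep one state, one action and the reward $O_{n+1}$, and let $O_n$ alternate between $0$ and $1$ with a uniformly random phase. The kernel $p(1\mid O^n)=1-O_n$ has a unique invariant probability. Let $a(n)=1/(n+1)$ for even $n$ and $a(n)=0$ for odd $n$. Then $Q_n\to O_1/(1-\gamma)$, whereas $Q^*=1/(2(1-\gamma))$.
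\end{remark}

\section{Future Directions}

The example in Remark \ref{rem:periodic} has a non-trivial tail. We have not determined whether a unique invariant probability together with a trivial tail suffices for non-monotone stepsizes when (A) fails. We have also not treated the finite-time bounds of \cite{CSBD}. Since the environment enters (\ref{key}) only through $R_n$, tail estimates for $R_n$ under quantitative mixing assumptions would be a natural starting point for such bounds.

\end{document}
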